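# On the Power and Limits of One Hidden ReLU Layer for Generating Similar Strings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Ghafoor and Akutsu generate the strings within edit distance $d$ of a string of length $n$ over $m$ symbols by a ReLU network with twenty hidden layers and $\mathcal O(nd+md)$ nodes. We show that how far this depth can be lowered depends on the input domain. With $\mathcal O(d)$ integer inputs and no limit on precision, one hidden layer of $\mathcal O(nd)$ nodes suffices. For random real inputs, we require that the probability of an invalid output tends to zero at a fixed size, while the probability of each valid string stays bounded away from zero. With uniform inputs, one hidden layer of polynomial size still suffices. With Gaussian inputs of any dimension and zero-padded outputs, one hidden layer needs $n^{\Theta(d)}$ nodes for an explicit binary string, when $m$ and $\gamma>0$ are fixed and $d\le n^{1/2-\gamma}$. In the same setting, $\mathcal O(nd^2)$ nodes suffice with two hidden layers, and $\mathcal O(n)$ nodes suffice with one hidden layer for Hamming distance.

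**INDEX TERMS** ReLU neural network, edit distance, depth separation, hyperplane arrangement.

## I. INTRODUCTION

A generative network turns a simple input, usually uniform or Gaussian noise, into structured data. Its designer prescribes the set of outputs and may encode them by inputs in any way. A lower bound on the architecture must therefore hold against every encoding.

Much more is known when the function is prescribed. Eldan and Shamir [4] separated one hidden layer from two, and Safran [5] obtained an exponential depth hierarchy. Mukherjee and Basu [6] showed that one hidden layer cannot compute $\max(0,x,y)$, because the creases of such a network are entire hyperplanes. For generators, Bailey and Telgarsky [7] proved lower bounds when the input dimension is smaller than the output dimension. Beyersdorff et al. [8] studied shallow Boolean circuits with a prescribed range.

Ghafoor and Akutsu [1] asked how many nodes and layers are needed to generate all strings similar to a given string $e$. They constructed networks of size $\mathcal O(nd)$ for substitutions, deletions and insertions separately, and a network with twenty hidden layers for all three together. They later treated trees [2] and graphs [3]. These results are upper bounds, and we know of no earlier study of these problems with one hidden layer.

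Let $H_d(e)$ and $B_d(e)$ be the sets of strings within Hamming distance and edit distance $d$ of $e$, and let $D_d(e)$ be the set obtained by exactly $d$ deletions. Table 1 lists our results. The main one is Theorem 4, which with Corollary 1 separates one hidden layer from two for every encoding, input dimension and choice of real weights. Theorem 6 shows that this separation disappears when Gaussian noise is replaced by uniform noise. Theorem 5 reduces the depth in [1] to the minimum possible.

**TABLE 1.** Numbers of hidden nodes. Upper bounds hold for every $e$. The binary string $e^*$ is defined in Section III for $n\ge3(d+1)$. The rows for real inputs concern error tending to zero at a fixed size.

| Set | Inputs | Hidden layers | Size |
|---|---|---|---|
| $H_d$ | Gaussian | 1 | at most $2n(m+1)$ |
| $D_d$ | uniform | 1 | at most $2d(n-d)$, with equality for some $e$ over $\mathcal O(d^2)$ symbols |
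| $D_d$ | Gaussian | 1 | exactly $2(\lvert D_d(e^*)\rvert-1)$ for $e^*$ |
| $B_d$ | Gaussian | 1 | at least $(n/(4d^2))^{d/(2m+1)}$ for $e^*$ |
| $B_d$ | Gaussian | 2 | $\mathcal O(nd^2+md)$ |
| $B_d$ | $4d+1$ small integers | 1 | $\mathcal O(nd^2)$ |
| $B_d$ | $\mathcal O(d)$ large integers | 1 | $\mathcal O(nd)$ |
| $B_d$ | uniform | 1 | $\mathcal O(nmd^5)$ |

The last two constructions use numbers with exponentially many bits.

Section II gives the definitions and two tools, and treats Hamming distance. Deletions are treated in Section III and edit distance in Section IV. Section V concludes, and the Appendix contains the two longest constructions.

## II. $H_d$-GENERATIVE RELU WITH ONE HIDDEN LAYER

Throughout, $\Sigma=\{1,\dots,m\}$ with $m\ge2$, $e\in\Sigma^n$, and $1\le d<n$. Members of $B_d(e)$ are padded with zeros to length $n+d$, as in [1, Example 5]. We write $[P]=1$ if $P$ holds and $[P]=0$ otherwise. Weights are arbitrary reals, the output layer is affine, and the *size* of a network is its number of hidden nodes.

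Let $S$ be a finite set of vectors. A *grid generator* for $S$ is a network in which each input ranges over a finite interval of integers and the set of outputs is exactly $S$. Rescaling turns such inputs into multiples of a small $\Delta$ in $[0,1)$, the format of [1, Section IV].

On real inputs, a continuous map must leave $S$ when passing between two of its elements. We therefore define a *uniform* (resp., *Gaussian*) *generator* for $S$ to be a sequence of networks $F_1,F_2,\dots$ with a common architecture such that

$$\Pr(F_t(x)\in S)\to1,\qquad \liminf_{t\to\infty}\Pr(F_t(x)=y)>0\quad\text{for all }y\in S. \tag{1}$$

Here $x$ is uniform on $\Omega=(0,1)^k$ (resp., standard Gaussian on $\Omega=\mathbb R^k$), and $k$ is arbitrary. This is the guarantee obtained by discretizing the inputs as in [1] and letting the parameter $\epsilon$ there tend to zero.

Our first tool concerns grids. A function on a finite integer box has *width* $w$ if it is a constant plus a linear combination of $w$ functions $\mathrm{ReLU}(z)$, where each $z$ is an affine form with integer coefficients. Merging equations by large weights, as below, is a standard device for exact threshold circuits [9].

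*Proposition 1: Let $z,t,t_1,\dots,t_q$ be integer affine forms on a finite integer box. Then $z\cdot[t\ge0]$ has width 2. If $f$ has width $w$, then $f\cdot[t_1=\dots=t_q=0]$ has width $3(w+1)$.*

*Proof:* For an integer $\Lambda\ge\max|z|$, checking the cases for $t$ gives

$$z\,[t\ge0]=\mathrm{ReLU}(z+\Lambda(2t+1))-\mathrm{ReLU}(\Lambda(2t+1)),$$

$$\mathrm{ReLU}(z)\,[t=0]=\mathrm{ReLU}(z+\Lambda t)-(z+\Lambda t)[t-1\ge0].$$

By the first identity, the second expression has width 3. Apply it to every term of $f$, including the constant term. Finally, if $\Lambda>\max_j\max|t_j|$, then $\sum_j\Lambda^jt_j$ vanishes exactly when all the $t_j$ do. □

Our second tool concerns real inputs. A *step map* on $\Omega$ is a function

$$G(x)=c+\sum_{h=1}^M v_h\,[\ell_h(x)>0], \tag{2}$$

where the $\ell_h$ are affine and $c,v_h$ are vectors. We consider $G$ only off the hyperplanes $\ell_h=0$, so each of its values is taken on an open set. After merging and discarding terms, we may assume that these hyperplanes are distinct, meet $\Omega$, and have $v_h\ne0$. We call them the *walls* of $G$, and call $v_h$ the *jump*. A step map is constant exactly when it has no wall.

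*Proposition 2: The least size of a uniform or Gaussian generator for $S$ with one hidden layer is twice the least number of walls of a step map on the corresponding $\Omega$ with range $S$.*

The proof groups nodes by their limiting hyperplanes, as in the studies of limits of shallow networks in [10], [11].

*Proof:* Given (2), replace $[\ell_h>0]$ by $\mathrm{ReLU}(t\ell_h)-\mathrm{ReLU}(t\ell_h-1)$. At each point off the walls, the result equals $G$ for large $t$. Hence (1) holds.

Conversely, let $F_t=c_t+\sum_{h=1}^Nv_{h,t}\,\mathrm{ReLU}(\ell_{h,t})$ satisfy (1). By rescaling, assume that the coefficient vector of each $\ell_{h,t}$, including its constant term, has norm 1. Pass to a subsequence along which $\ell_{h,t}\to\ell_h\ne0$ for all $h$. The zero sets of the $\ell_h$ divide $\Omega$ into finitely many open cells. For a cell $C$, define the affine map

$$A_{C,t}=c_t+\sum_{h:\ \ell_h>0\text{ on }C}v_{h,t}\,\ell_{h,t}.$$

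On any closed ball in $C$, we have $F_t=A_{C,t}$ for large $t$. Such a ball has positive probability, whereas a nonconstant affine map lies in $S$ with probability zero. Thus $A_{C,t}$ is a constant in $S$ for large $t$. After passing to another subsequence, it is a constant $y_C$ independent of $t$. Then $\Pr(F_t=y)$ tends to the total probability of the cells with $y_C=y$. By (1), the $y_C$ exhaust $S$.

Let $C^+$ and $C^-$ be adjacent across an oriented hyperplane $H$. Then

$$y_{C^+}-y_{C^-}=\sum_{h:\ \{\ell_h=0\}=H}\pm v_{h,t}\,\ell_{h,t}.$$

The right side does not depend on the pair of cells, so the difference is a vector $v_H$ depending only on $H$. If the sum has one term, then $v_H=0$, because $\ell_{h,t}$ is nonconstant for large $t$. Hence at most $N/2$ hyperplanes have $v_H\ne0$. Any two cells are joined by a chain of adjacent cells, so $C\mapsto y_C$ is a step map with these walls. □

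*Theorem 1: The set $H_d(e)$ has a Gaussian generator with $d$ inputs, one hidden layer, and size at most $2n(m+1)$.*

*Proof:* Put $p(i)=i^d+\sum_{j=1}^dx_ji^{j-1}$ and $\tau=1/(m(d+1))$. Let $y_i=\sigma$ if $(\sigma-1)\tau<p(i)<\sigma\tau$ for some $\sigma\in\Sigma$, and let $y_i=e_i$ otherwise. This is a step map with at most $n(m+1)$ walls.

For a set $I$ of $d+1$ positions, Lagrange interpolation gives

$$1=\sum_{i\in I}\frac{p(i)}{\prod_{i'\in I\setminus\{i\}}(i-i')}.$$

Hence $|p(i)|\ge1/(d+1)=m\tau$ for some $i\in I$. The first rule therefore applies to at most $d$ positions. Conversely, $p$ can take arbitrary values at any $d$ positions, so the range is $H_d(e)$. Apply Proposition 2. □

## III. $ED_d$-GENERATIVE RELU WITH ONE HIDDEN LAYER

Ghafoor and Akutsu [1] asked whether their size $\mathcal O(nd)$ can be lowered to $o(nd)$. For deletions with uniform inputs and one hidden layer, it cannot.

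A set of integers is a *Sidon set* if every nonzero difference of two elements determines the ordered pair. There is a Sidon set of $d+1$ positive integers of magnitude $\mathcal O(d^2)$ [15].

*Theorem 2: The set $D_d(e)$ has a uniform generator with one hidden layer and size at most $2d(n-d)$. If $e$ repeats the elements of a Sidon set of size $d+1$ with period $d+1$, then no such generator is smaller.*

*Proof:* The members of $D_d(e)$ are the strings $y_i=e_{i+s(i)}$ with $0\le s(1)\le\dots\le s(n-d)\le d$. For $1\le i\le n-d$ and $1\le\ell\le d$, put

$$z_{i,\ell}=\Big[(n-d+1)\sum_{j=1}^{\ell}x_j<i\sum_{j=1}^{d+1}x_j\Big],\qquad y_i=e_i+\sum_{\ell=1}^d(e_{i+\ell}-e_{i+\ell-1})z_{i,\ell}. \tag{3}$$

The normalized partial sums of $x$ form an arbitrary increasing sequence of $d$ points in $(0,1)$. If $s(i)$ counts those below $i/(n-d+1)$, then $z_{i,\ell}=[s(i)\ge\ell]$ and $y_i=e_{i+s(i)}$. Thus (3) has range $D_d(e)$, and Proposition 2 gives the upper bound.

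For the lower bound, take a step map with range $D_d(e)$ and $M$ walls. Each $y$ now determines $s$, and hence the vector $\phi(y)=([s(i)\ge\ell])_{i,\ell}$. Consider crossing a wall in a fixed direction. If the $i$-th entry of its jump is zero, then $s(i)$ is unchanged. Otherwise, the Sidon property determines $s(i)$ on both sides. So the change in $\phi$ depends only on the wall, and $\phi(D_d(e))$ has affine dimension at most $M$.

On the other hand, start from $s=0$ and raise $s(n-d)$ to $d$ in unit steps, then $s(n-d-1)$, and so on. The successive differences of $\phi$ are all $d(n-d)$ unit vectors. Hence $M\ge d(n-d)$. □

With Gaussian inputs, any two nonparallel walls meet inside $\Omega$. This leads to the following rigidity.

*Proposition 3: Let $f_1,\dots,f_q$ be nonconstant $\{0,1\}$-valued step maps on $\mathbb R^k$, not all equal. Join two of them if one is everywhere at least the other. If the resulting graph is connected, then all their walls are parallel.*

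*Proof:* Identify equal functions. The graph remains connected and has at least two vertices, and each function has a wall. It therefore suffices to treat two distinct functions $f\ge g$.

The step map $G=(f,g)$ takes exactly the values $(0,0)$, $(1,0)$ and $(1,1)$. The jump of a wall determines the unordered pair of values on its two sides, which we call its *type*. Since three values occur, at least two types occur.

Suppose two walls meet at $x$. For small generic $z$, every wall through $x$ separates $x+z$ from $x-z$, and every other wall has both points on the same side as $x$. By (2), the sum $G(x+z)+G(x-z)$ is independent of $z$. A sum of two of the three values, with repetition allowed, determines its summands. Hence at most two values occur near $x$, and the two walls have the same type.

Walls of different types are therefore parallel. Fix two such walls. Every wall differs in type from at least one of them, and so is parallel to both. □

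Assume $n\ge3(d+1)$ and put $R=\lfloor n/(d+1)\rfloor-1$, so that $R\ge2$ and $R\ge n/(4d)$. Let $e^*$ consist of $R+1$ runs that alternate between the symbols 1 and 2. The first $R$ runs have length $d+1$, and the last fills the remaining positions.

No run can be removed by $d$ deletions. If $s_r$ is the number of deletions in the first $r$ runs, then run $r$ of the resulting string ends at position $r(d+1)-s_r$. Thus $D_d(e^*)$ is in bijection with the sequences $0\le s_1\le\dots\le s_R\le d$, and

$$|D_d(e^*)|=\binom{R+d}{d}.$$

For $1\le r\le R$ and $1\le\ell\le d$, define

$$z_{r,\ell}(y)=(-1)^{r-1}(y_i-e^*_i),\qquad\text{where } i=r(d+1)-\ell+1.$$

For $y\in D_d(e^*)$, position $i$ lies in run $r$ if $s_r<\ell$ and in run $r+1$ otherwise. Hence on $D_d(e^*)$ we have

$$z_{r,\ell}=[s_r\ge\ell],\qquad z_{r,\ell}\ge z_{r,\ell+1},\qquad z_{r+1,\ell}\ge z_{r,\ell}. \tag{4}$$

We call these affine functions the *bits*. On $D_d(e^*)$ they determine $y$, each takes both values, and they are not all equal. The inequalities in (4) connect them in a grid graph.

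*Theorem 3: For $n\ge3(d+1)$, the least size of a Gaussian generator for $D_d(e^*)$ with one hidden layer is exactly $2\binom{R+d}{d}-2$.*

*Proof:* Let $G$ be a step map on $\mathbb R^k$ with range $D_d(e^*)$ and $M$ walls. By Proposition 3, all walls of the functions $z_{r,\ell}\circ G$ are parallel. The vector of bits thus takes at most $M+1$ values, so $M\ge|D_d(e^*)|-1$. Listing the strings on consecutive intervals of $\mathbb R$ attains equality. Apply Proposition 2. □

*Example 1: Let $n=121$ and $d=10$, so that $R=10$. For $e^*$, only 100 jumps in (3) are nonzero, so 200 hidden nodes generate $D_d(e^*)$ from uniform inputs. With Gaussian inputs, one hidden layer needs exactly 369,510 nodes.*

## IV. $E_d$-GENERATIVE RELU WITH ONE AND TWO HIDDEN LAYERS

The proof of Theorem 3 does not apply to $B_d(e^*)$, since a single substitution can violate (4). However, the shortest members of $B_d(e^*)$ spend their whole budget on deletions, and one output coordinate identifies them. We show that this coordinate depends on only a few input directions.

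We use the higher-dimensional Sylvester–Gallai theorem of Hansen [12] and Bonnice and Edelstein [13]. *If finitely many lines through the origin of a real vector space span dimension at least $2t+1$, then some $t+1$ of them are linearly independent and have a span containing none of the other lines.* Kayal and Saraf [14] used this theorem to bound ranks in depth-three arithmetic circuits.

*Proposition 4: If a step map on $\mathbb R^k$ takes values in $\{0,\dots,m\}$, then the normals of its walls span dimension at most $2m$.*

*Proof:* Otherwise, there are $m+1$ independent normal directions whose span contains no other normal direction. Choose one wall for each, and let $L$ be their intersection. A wall containing $L$ has its normal in this span, so it is one of the chosen walls. Some point of $L$ therefore lies on no other wall.

Near that point, all sign patterns of the chosen walls occur. Their jumps are nonzero integers, so two values differ by at least $m+1$, a contradiction. □

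*Theorem 4: Let $n\ge3(d+1)$. Every Gaussian generator for $B_d(e^*)$ with one hidden layer, and any number of inputs, has size at least*

$$\binom{R+d}{d}^{1/(2m+1)}\ \ge\ \Big(\frac{n}{4d^2}\Big)^{d/(2m+1)}.$$

*Proof:* Let the size be $N$. Proposition 2 gives a step map $G$ on $\mathbb R^k$ with range $B_d(e^*)$ and $1\le M\le N/2$ walls. Let $f$ be coordinate $n-d+1$ of $G$. Then $f=0$ exactly when the output string has length $n-d$, that is, when it belongs to $D_d(e^*)$.

Let $U$ be the span of the normals of the walls of $f$, and put $V=U^\perp$. By Proposition 4, $\dim U\le2m$. Moreover, $f$ depends only on the component of the input in $U$.

For $u\in U$, call the slice $u+V$ *generic* if no wall of $G$ contains it and no two walls cut it in the same hyperplane. This excludes only finitely many proper affine subspaces of $U$. Indeed, a wall can contain a slice only if its form depends on $u$ alone and vanishes at $u$. Two walls can cut a slice in the same hyperplane only if, after scaling, their forms differ by a nonzero affine function of $u$ alone that vanishes at $u$.

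Call a generic slice *good* if $f=0$ on it. All outputs on a good slice lie in $D_d(e^*)$. Every member of $D_d(e^*)$ is taken on an open set, and so occurs on some good slice.

Regard the bits as step maps by composing them with $G$. Call a bit *mobile* if one of its walls has a normal outside $U$. On a generic slice, such walls remain distinct and keep their jumps, while the other walls miss the slice. Thus a mobile bit takes both values 0 and 1 on every good slice, and any other bit is constant on each good slice.

We claim that either all bits are mobile or none is. Otherwise, some mobile bit $z$ and some non-mobile bit $z'$ are neighbors in (4). Suppose $z'\ge z$ on $D_d(e^*)$. On every good slice $z$ takes the value 1, which forces $z'=1$ throughout that slice. Then $z'=1$ on all of $D_d(e^*)$, which is false. If $z'\le z$, the same argument gives $z'=0$ on all of $D_d(e^*)$, which is also false. This proves the claim.

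If no bit is mobile, the normals of all walls of the bits lie in $U$. If all bits are mobile, choose a good slice containing an output whose bits are not all equal. Proposition 3, applied on that slice, shows that the projections of all these normals to $V$ lie on one line.

In either case, the normals span dimension at most $2m+1$. The walls of the bits therefore form at most

$$\sum_{j=0}^{2m+1}\binom Mj\le(M+1)^{2m+1}\le N^{2m+1}$$

cells. The vector of bits is constant on each cell and takes at least $\binom{R+d}{d}\ge(R/d)^d\ge(n/(4d^2))^d$ values. □

For fixed $m$, this bound is superpolynomial whenever $d\to\infty$ and $d=o(n)$, because then $\min(R,d)\to\infty$ and $R+d\ge\sqrt n$. For fixed $m$ and $\gamma>0$ and for $d\le n^{1/2-\gamma}$, it is $n^{\Omega(d)}$. Listing the $n^{\mathcal O(d)}$ strings along a line matches this up to a constant factor in the exponent. The only property of the Gaussian that we used is that its density is positive everywhere.

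We next turn to bounded input domains.

*Theorem 5: The set $B_d(e)$ has a grid generator with one hidden layer and*

*(i) size $\mathcal O(nd^2)$, using $4d+1$ inputs of magnitude at most $\max(n,m)$;*

*(ii) size $\mathcal O(nd)$, using $\mathcal O(d)$ inputs with no restriction on their magnitude.*

*Proof of (i):* The inputs are $g_1,\dots,g_{d+1}\in\{0,\dots,n\}$ and, for $1\le j\le d$, values $a_j,b_j\in\{0,1\}$ and $\sigma_j\in\Sigma$. They describe a scan of $e$. Step $j\le d$ copies the next $g_j$ symbols, then skips one symbol if $a_j=1$, and then writes $\sigma_j$ if $b_j=1$. Step $d+1$ copies $g_{d+1}$ symbols. The scans satisfying

$$\sum_{j=1}^{d+1}g_j+\sum_{j=1}^da_j=n \tag{5}$$

produce exactly $B_d(e)$.

Let $\bar e$ extend $e$ by zeros in both directions. Put $P_j=\sum_{l\le j}(g_l+b_l)$ and $S_j=\sum_{l\le j}(a_l-b_l)$. Under (5), the padded output is

$$y_i=\bar e_i+\sum_{j=1}^d\Big([i>P_j](\bar e_{i+S_j}-\bar e_{i+S_{j-1}})+b_j[i=P_j](\sigma_j-\bar e_{i+S_{j-1}})\Big). \tag{6}$$

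To see this, choose $j$ with $P_{j-1}<i\le P_j$, where $P_{d+1}=\infty$. The term $\bar e_i$ and the first terms in the sum telescope to $\bar e_{i+S_{j-1}}$, which is the copied symbol or a padding zero. The second term replaces it by $\sigma_j$ exactly when step $j$ writes at position $i$.

For each $j$, the tuple $(P_j,S_{j-1},a_j,b_j)$ is affine in the inputs and takes $\mathcal O(nd)$ values under (5). For each such value, the $j$-th summand of (6), as a vector indexed by $i$, is affine in $\sigma_j=\mathrm{ReLU}(\sigma_j)$. Multiply it by the indicator that the tuple has this value and that (5) holds. By Proposition 1, this takes six nodes. Summing over $j$ and the tuples gives size $\mathcal O(nd^2)$. If (5) fails, the output is the padded string $e$. □

Part (ii) is proved in the Appendix.

The hidden layer cannot be removed. An affine image of a grid is centrally symmetric. The last two coordinates of $B_d(e)$ each range from 0 to $m$, so a central symmetry would send the valid ending $(m,0)$ to the invalid ending $(0,m)$.

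*Corollary 1: The set $B_d(e)$ has a Gaussian generator with $4d+1$ inputs, two hidden layers, and size $\mathcal O(nd^2+md)$.*

*Proof:* Round each input to its integer range in Theorem 5(i), using $\mathcal O(d(n+m))$ steps in total. Realize these steps in the first hidden layer as in Proposition 2, and use Theorem 5(i) as the second. □

*Theorem 6: The set $B_d(e)$ has a uniform generator with one hidden layer whose size and number of inputs are $\mathcal O(nmd^5)$.*

The proof is in the Appendix.

## V. CONCLUSION

The twenty hidden layers of [1] can be replaced by one, without increasing the order of the size, if precision is unrestricted. For real inputs and vanishing error, one hidden layer of polynomial size suffices with uniform noise. With Gaussian noise, a fixed alphabet, $d\to\infty$ and $d=o(n)$, two hidden layers are necessary and sufficient for polynomial size in the worst case.

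Our lower bounds come from a limiting argument and give no explicit tradeoff between size and a fixed positive error. Theorem 4 also uses the padding and the long runs of $e^*$. It would be interesting to extend it to random strings, or to the members of $B_d(e)$ of length exactly $n$. Our constructions make no claim of a uniform output distribution, and we do not know whether Theorems 5(ii) and 6 hold with weights of polynomial bit length.

## APPENDIX
## PROOFS

Both constructions read the shift at a position from the ratio of two polynomials whose coefficients are inputs. Comparing this ratio with a constant is a single linear test. The polynomials are evaluated at points so far apart that one monomial usually dominates, an idea familiar from tropical geometry [16].

Put $K=16(d+1)$ and $X_i=2^{K^{i+1}}$ for $i\ge0$. For $i\ge1$ we have

$$X_{i-1}^{-d-1}=X_i^{-1/16},\qquad X_i^{1/16}>8(d+1).$$

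Let $\hat e$ extend $e$ by the symbol 1 in both directions. Fix $d_1,d_2\ge0$ with $d_1+d_2\le d$, and put $n'=n-d_1+d_2$.

A pair of polynomials $(\alpha,\beta)$ is *admissible* if their degrees are at most $d_1$ and $d_2$, both have constant term 1, and their coefficients lie in $[0,1]$ and $[-1,1]$, respectively. For $1\le i\le n'$, put

$$\rho_i=\beta(X_i)/\alpha(X_i).$$

Position $i$ is a *hole* if $|\rho_i|<X_i^{-d-1/2}$. Otherwise, its *shift* is the least integer $s\in[-d,d]$ with $|\rho_i|\ge X_i^{-s-1/2}$, and it *carries* the symbol $\hat e_{i+s}$.

*Proposition 5: (a) For every admissible pair and every filling of the holes from $\Sigma$, the resulting string arises from $e$ by $d_1$ deletions and $d_2$ insertions.*

*(b) Let $J\subseteq\{1,\dots,n'\}$ have size $d_2$, let $b_i=|\{q\in J:q<i\}|$, and let $0\le a_1\le\dots\le a_{n'}\le d_1$ be integers. There is an admissible pair with $\beta(X)=\prod_{q\in J}(1-X/X_q)$ whose nonconstant coefficients have absolute value at most $1/X_0$, and for which the following hold at every $i\notin J$.*

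- *The coefficients of degree $a_i$ in $\alpha$ and degree $b_i$ in $\beta$ have absolute value at least $X_i^{-1/16}$.*
- *In each polynomial, the coefficients of higher degree have absolute value at most $X_i^{-d-1}$.*
- *$|\rho_i|$ is within a factor $X_i^{1/4}$ of $X_i^{b_i-a_i}$, so position $i$ has shift $a_i-b_i$.*

*Proof:* We use the following estimate. Suppose a polynomial $p$ of degree at most $d$ has coefficients in $[-1,1]$, its coefficient of degree $b$ is at least $X_i^{-1/16}$ in absolute value, and all higher ones are at most $X_i^{-d-1}$ in absolute value. At $X_i$, every term of degree other than $b$ then has absolute value at most $X_i^{b-1}$. Hence

$$X_i^{b-1/8}\le|p(X_i)|\le X_i^{b+1/8}. \tag{7}$$

(a) For $i\ge1$, let $A_i$ and $B_i$ be the largest degrees in $\alpha$ and $\beta$ whose coefficients have absolute value at least $X_i^{-d-1}$. Put $A_0=B_0=0$. Both sequences are nondecreasing. Since $\alpha$ has nonnegative coefficients,

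$$X_i^{A_{i-1}-1/16}\le\alpha(X_i)\le X_i^{A_i+1/16}.$$

If $B_i=B_{i-1}$, then (7) applies to $\beta$ with $b=B_i$. In that case $i$ is not a hole, and its shift is $a_i-B_i$ for an integer $a_i$ with $A_{i-1}\le a_i\le A_i$.

The sequence $i-B_i$ starts at 0 and ends at a value at least $n'-d_2=n-d_1$. It rises by one when $B_i=B_{i-1}$ and otherwise does not rise. For $1\le v\le n-d_1$, let $i_v$ be the first index at which it equals $v$. Then $B_{i_v}=B_{i_v-1}$, so position $i_v$ carries $\hat e_{v+a_{i_v}}$. Both $i_v$ and $v+a_{i_v}$ increase strictly with $v$, and the latter lies in $[1,n]$. The string and $e$ thus have a common subsequence of length $n-d_1=n'-d_2$, as required.

(b) For $1\le a\le d_1$, let $p$ be the least index with $a_p\ge a$, and give $\alpha$ the coefficient $X_{p-1}^{-d-1}$ in degree $a$. If there is no such index, use 0. The bounds for $\alpha$ follow from the definition.

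The coefficient of degree $b$ in $\beta$ is $(-1)^b$ times the sum of all products of $b$ distinct numbers $1/X_q$ with $q\in J$. For $b\ge1$, this sum is at most $2^d/X_1\le1/X_0$. Let $i\notin J$. For $b=b_i$, the sum is at least $X_{i-1}^{-d}$. For $b>b_i$, every product involves some $q>i$, so the sum is at most $2^d/X_{i+1}\le X_i^{-d-1}$. The last assertion follows from (7). □

Every $y\in B_d(e)$ has an alignment with $e$ consisting of some $d_1$ deletions, $d_2$ insertions and at most $d_3=d-d_1-d_2$ substitutions. Let $J$ be its set of inserted positions, and let $a_i$ count the deletions preceding position $i$. Each $i\notin J$ is then aligned with $e_{i+a_i-b_i}$. We call the corresponding pair from Proposition 5(b) the *pair of $y$*. Its holes are exactly $J$.

*Proof of Theorem 5(ii):* Use the following inputs:

- integers $d_1,d_2,d_3\ge0$ with sum $d$;
- the nonconstant coefficients of an admissible pair $(\alpha,\beta)$;
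- the nonconstant coefficients, in $[-1,1]$, of a polynomial $Q$ with constant term 1 and degree at most $d_3$;
- positions $1\le p_1<\dots<p_d\le n+d$ and symbols $\sigma_1,\dots,\sigma_d\in\Sigma$;
- values $u_i=[i\le n']$ for $n-d<i\le n+d$. For $i\le n-d$, put $u_i=1$.

Each polynomial has $d$ coefficient inputs. These are multiples of $X_{n+d}^{-d-1}$, scaled to integers.

All the stated conditions can be expressed by $\mathcal O(d)$ linear constraints and auxiliary binary inputs. For a coefficient $x$ of degree $a$ and a degree bound $d_l$, use a binary input $u$ with $-u\le x\le u$ and $au\le d_l$. For $u_i$, use $i-n'\le2d(1-u_i)$ and $n'-i+1\le2du_i$. One nonnegative slack input turns each inequality into an equation.

Let $h_i$ indicate that $i$ is a hole, and let $c_i$ be the carried symbol, or 0 at a hole. We use the same formulas for $i>n'$. Since $\alpha(X_i)>0$, the function $h_i$ is a difference of two threshold functions of the inputs, and $c_i$ is a combination of $\mathcal O(d)$ of them. Their coefficients are rational and can be scaled to integers. Define

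$$W_i=1+\sum_{j=1}^d[p_j=i](\sigma_j-1),\qquad y_i'=c_i+h_iW_i,$$

$$y_i=[u_i=1]\Big(y_i'+[Q(X_i)=0](W_i-y_i')\Big).$$

By Proposition 1, each product $h_i(\sigma_j-1)[p_j=i]$ has constant width, and so $y_i$ has width $\mathcal O(d)$. Output $\bar e_i+\chi\cdot(y_i-\bar e_i)$, where $\chi$ indicates that all constraint equations hold. The total width is $\mathcal O(nd)$.

If $\chi=0$, the output is the padded string $e$. If $\chi=1$, then $W_i\in\Sigma$, and $y'_1\cdots y'_{n'}$ is within distance $d_1+d_2$ of $e$ by Proposition 5(a). Since $Q$ has at most $d_3$ roots, the output lies in $B_d(e)$.

Conversely, given $y\in B_d(e)$, use the pair of $y$, and let $Q$ be the product of $1-X/X_q$ over the substituted positions $q$. All coefficients lie on the chosen grid. Include the inserted and substituted positions among the $p_j$, with their symbols from $y$. The output is then $y$. □

*Proof of Theorem 6:* We construct a step map for each $(d_1,d_2)$ and then combine these maps.

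*(i) Construction for fixed $d_1,d_2$.* Put $d_3=d-d_1-d_2$. Take variables $x_1,\dots,x_{d_1}$ and $x'_1,\dots,x'_{d_2}$. Also take a variable $w_\kappa$ for every tuple $\kappa=(j,i,a,b,\sigma)$ with

$$1\le j\le d_3,\quad 1\le i\le n',\quad 0\le a\le d_1,\quad 0\le b\le d_2,\quad \sigma\in\Sigma.$$

The tuple represents the $j$-th substitution, which writes $\sigma$ at position $i$ after $a$ deletions and $b$ insertions. The domain is the open simplex in which all variables are positive and their sum is less than 1.

For $a\ge1$, let the coefficient of degree $a$ in $\alpha$ be $x_a$ plus the sum of the $w_\kappa$ with third entry $a$. For $b\ge1$, let the coefficient of degree $b$ in $\beta$ be $(-1)^b$ times the sum of $x'_b$ and the $w_\kappa$ with fourth entry $b$. With constant terms 1, this pair is admissible.

Fill a hole $i$ with $\min(m,\max(1,\lceil\rho_i/\tau\rceil))$, where $\tau>0$ is chosen below. Each coordinate of this *base string* is a function of $\rho_i$ with $\mathcal O(d+m)$ steps, and hence is a step map.

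For $\kappa=(j,i,a,b,\sigma)$, write $X=X_i$ and $A=X^{-a}\alpha(X)$. Let $B^+$ (resp., $B^-$) be $X^{-b}$ times the sum of the absolute values of the terms of $\beta(X)$ whose degree has the same (resp., opposite) parity as $b$. These are affine functions of the variables, and

$$A\ge w_\kappa,\qquad B^+\ge w_\kappa,\qquad B^+-B^-=(-X)^{-b}\beta(X).$$

Call two distinct tuples *rivals* if they share their first entry or their second entry. Define

$$L_\kappa=w_\kappa-B^--X^{-1/2}(A+B^+)-\sum_{\kappa'\text{ rival of }\kappa}w_{\kappa'}.$$

For every $\kappa$, add $(\sigma-\hat e_{i+a-b})[L_\kappa>0]$ to coordinate $i$ of the base string. Pad the result with zeros. This step map has $\mathcal O(nmd^3)$ walls and variables.

*(ii) Every output is valid.* If $L_\kappa>0$, then $B^+-B^->X^{-1/2}A$ and $A>X^{-1/2}(B^+-B^-)$. Hence $X^{-1/2}<X^{a-b}|\rho_i|<X^{1/2}$, so position $i$ of the base string carries $\hat e_{i+a-b}$.

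Moreover, $L_\kappa>0$ implies that $w_\kappa$ exceeds the variable of every rival. So the tuples with $L_\kappa>0$ have distinct positions, and there are at most $d_3$ of them. Each performs one substitution. By Proposition 5(a), the output lies in $B_d(e)$.

*(iii) Every string with these parameters occurs.* Given such a $y$, take its pair. If its $j$-th substitution is at position $i$, set $w_\kappa=X_i^{-1/4}$ for $\kappa=(j,i,a_i,b_i,y_i)$. Set all other $w_\kappa$ to zero.

By Proposition 5(b), each chosen $w_\kappa$ is less than $1/d$ times the absolute value of any coefficient to which it contributes. We can therefore choose $x_a\ge0$ and $x'_b>0$ that realize this pair. The sum of all variables is at most $d/X_0+dX_1^{-1/4}<1$.

For a chosen tuple, Proposition 5(b) gives $A,B^+\le2$ and $B^-\le d/X$. Its rivals have zero variables, so

$$L_\kappa\ge X^{-1/4}-d/X-4X^{-1/2}>0.$$

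For every other tuple, $L_\kappa<0$. Thus all positions outside $J$ are correct.

For $q\in J$, we have $\rho_q=0$. The matrix $(X_q^b)_{q\in J,\,1\le b\le d_2}$ is invertible. A change in the $x'_b$ proportional to $\tau$ therefore gives $\rho_q=(y_q-\tfrac12)\tau$ for all $q\in J$. For small $\tau$, these positions remain holes and all strict inequalities above are preserved. There are finitely many strings, so one $\tau$ serves them all. The point obtained lies in the closed simplex and on none of the defining hyperplanes. Nearby interior points therefore give $y$.

*(iv) Combining the maps.* Write the simplex variables as ratios $\xi_l/(\xi_0+\xi_1+\cdots)$ and clear denominators. This gives $\mathcal O(d^2)$ step maps $G_r$ on open positive orthants, each invariant under positive scaling. The union of their ranges is $B_d(e)$.

Give $G_r$ its own block of inputs $\xi^r$, with coordinate sum $t_r$, and put $t=\sum_rt_r$. Fix a positive point $o_r$ on no wall of $G_r$, and let $y^0$ be the padded string $e$. Define

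$$\tilde G_r=G_r\big(\xi^r+\Lambda(t-t_r)o_r\big),$$

$$G=y^0+\sum_r\Big(\tilde G_r-G_r(o_r)+[2t_r>t]\,(G_r(o_r)-y^0)\Big).$$

If $2t_r\le t$, the argument of $G_r$ in the first line is a positive multiple of a point within distance $1/\Lambda$ of $o_r$. For large $\Lambda$, the $r$-th summand then vanishes. At most one $r$ has $2t_r>t$, so $G$ equals either that $\tilde G_r$ or $y^0$. Every value of $G_r$ is attained by making the other blocks small.

Thus $G$ is a step map with range $B_d(e)$ and with $\mathcal O(nmd^5)$ walls and inputs. By scale invariance, it has the same range on the open unit cube. Proposition 2 completes the proof. □
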